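# Local Proximity Matrices of Sparse Random Networks Have Few Outliers, with an Application to the Truncation Order of PSNE

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix based network embedding builds a proximity matrix from local information and keeps its top singular vectors. Current constructions combine path sampling, degree normalization, similarity weights and an entrywise logarithm, and little is known about their spectra on sparse graphs. We prove one theorem for all local constructions. Consider an $n$-node graph with independent edges of arbitrary probabilities $O(1/n)$, and any rule that computes each row of a matrix from, and supports it in, a neighborhood of fixed radius. With high probability, all but polylogarithmically many singular values are at most $1+\epsilon$ times the largest norm that the rule attains on a forest. A quantitative version allows the radius to grow.

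We apply it to the PSNE algorithm of Lin et al. on the assortative two-community block model of constant mean degree. We assume an exact SVD and a Poisson number of samples per edge with polylogarithmic mean $b$, and we score an embedding by least-squares regression of the labels. For truncation order $\tau\log b$ we find an explicit critical value $\tau_*$. If $\tau<\tau_*$, PSNE reaches the optimal Kesten–Stigum threshold with polylogarithmic budget and dimension, for every decay factor. If $\tau>\tau_*$, it misses that threshold by a constant, even in dimension $n^{0.99}$.

## 1 Introduction

A network embedding represents each node by a short vector, which then serves as input to tasks such as node classification. A leading approach designs a proximity matrix and truncates its singular value decomposition (SVD). The designs have become elaborate. PSNE [1] samples paths to approximate a truncated Personalized PageRank (PPR) matrix. It mixes each row with the neighboring rows, using weights obtained from anonymous walks, and it then takes a truncated logarithm of every entry.

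Two basic questions about this approach remain. (1) **What does the SVD step do on a sparse network?** Sharp spectral results at constant degree concern particular matrices, usually through the algebra of non-backtracking walks. A matrix like that of PSNE has no such algebra, and its entries are strongly dependent. Local convergence to a tree describes all but $o(n)$ singular values, so it says nothing about the few that an embedding keeps. (2) **Does a better approximation of the PPR matrix give a better embedding?** The error bound of [1] improves with the truncation order $T$. Yet the accuracy reported there first rises and then falls with $T$.

We address the first question for every local construction at once, on random graphs with independent edges. We then use the result to study the second. Our contributions are as follows.

- **Few outliers (Theorem 1).** Let the edge probabilities be $O(1/n)$ and the radius of the rule be fixed. Then only polylogarithmically many singular values exceed $1+\epsilon$ times the norm of the rule on forests. The rule may be nonlinear, randomized and dependent on node identities. The edge probabilities need no block or low-rank structure.
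- **Small dimension suffices (Corollary 2).** For a fixed, relabeling-invariant rule of finite forest norm and edge probabilities $\Theta(1/n)$, polylogarithmic rank achieves the spectral-norm error of every rank $o(n)$, up to $\epsilon$.
- **The critical truncation order (Theorem 3).** In the block-model setting of the abstract, with mean degree $d$ and decay factor $\alpha$, PSNE passes from optimal to strictly suboptimal at
$$T\approx\frac{\log b}{\mathbb E\log\big((2+\mathrm{Poi}(d))/(1-\alpha)\big)}.$$

The proof of Theorem 1 does not use the trace method. It cuts each path at its central edge and makes these edges independent of the rest by polynomial interpolation. The resulting variance is again a local matrix, which gives a self-improving bound.

## 2 Related Work

### 2.1 Matrix Based Network Embedding

NetMF [2], NetSMF [3], STRAP [4] and PSNE [1] factorize logarithms of random-walk matrices. The recovery guarantees for DeepWalk and node2vec in [5, 6] require growing degrees. Kojaku et al. [7] argue from a linearization and experiments that node2vec approaches the detectability limit. The choice of PPR discount weights on block models is studied in [8, 9], without a factorization step.

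### 2.2 Spectra of Sparse Random Graphs

Two communities can be detected above the Kesten–Stigum threshold and not below it [10, 11, 12]. Outlying eigenvalues have been controlled for self-avoiding and non-backtracking walk matrices [11, 13], distance matrices and graph powers [14, 15], non-backtracking matrices with independent weights [16], and the Bethe Hessian [17]. Friedman's theorem [18] and its extension by Bordenave and Collins [19] compare random regular graphs and random lifts with their covering trees.

Within their scope these results are more precise than ours, since they typically leave a bounded number of outliers. We know of no earlier polylogarithmic bound for arbitrary local rules at constant mean degree.

### 2.3 Origins of the Techniques

Symmetrization followed by a self-bounding matrix Khintchine inequality goes back to Rudelson [20]. Recursive bounds for polynomial random matrices appear in [21], with losses exponential in the degree; we need a polynomial loss. Markov's polynomial inequality was brought to strong convergence in [22], where the variable is $1/n$. Ours is an edge-marking rate. The decomposition of tree matrices by common ancestors is classical [23], and Corollary 2(a) uses operator norm localization on trees [24].

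## 3 Preliminaries

Graphs have node set $[n]$, and $d_u$ is the degree of $u$. The ball $B_s(u)$ is the subgraph induced within distance $s$ of $u$, with its node names, and $|B_s(u)|$ is its number of nodes. A subgraph is viewed as a graph on $[n]$ by leaving the other nodes isolated. We put $L=\log^4 n$, and "w.h.p." means with probability $1-o(1)$.

The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros, and $\|X\|=s_1(X)$. The average $\|X\|_{(k)}=\frac1k\sum_{i\le k}s_i(X)$ is a norm. It is nonincreasing in $k$ and satisfies
$$s_k(X)\le\|X\|_{(k)}\le\min\{\|X\|,\ \|X\|_F/\sqrt k\}.$$

**Definition 1 (Local Rule).** A *rule of radius* $R\ge1$ maps each graph $G$ to a matrix $H(G)\in\mathbb R^{n\times n}$ whose row $u$ is determined by $B_R(u)$ and supported in $B_R(u)$. Its *forest norm* is the maximum of $\|H(\mathcal F)\|$ over all forests $\mathcal F$ on $[n]$.

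Node features and random bits are covered by conditioning on them, provided the edges remain independent.

**Definition 2 (Sparse Random Graph).** For $D\ge2$, a random graph is *$D$-sparse* if its edges are independent and have probabilities at most $D/n$. A graph is *tame* if $|B_s(u)|\le LD^s$ for all $u$ and $s$.

Subgraphs of tame graphs are tame. We use three classical inequalities.

- **Markov brothers.** A polynomial $\psi$ of degree at most $Q$ satisfies $\|\psi'(0)\|\le2Q^2\max_{[0,1]}\|\psi\|$. Applying linear functionals extends this from scalars to any normed space.
- **Matrix Khintchine** [25, Theorem 4.1.1]. For $n\times n$ matrices $X_i$ and independent uniform signs $\xi_i$,
$$\mathbb E\Big\|\sum\xi_iX_i\Big\|\le\Big(2\log(2n)\max\Big\{\Big\|\sum X_iX_i^\top\Big\|,\Big\|\sum X_i^\top X_i\Big\|\Big\}\Big)^{1/2}.$$
- **Loomis–Whitney** [26]. In a product of $m$ probability spaces, if each event $A_i$ does not depend on coordinate $i$, then $\mathbb P(\bigcap A_i)^{m-1}\le\prod\mathbb P(A_i)$.

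**Problem Statement.** Given a local rule $H$ and a sparse random graph $G$, bound the number of singular values of $H(G)$ that substantially exceed the forest norm.

## 4 Few Outliers: Our Main Result

### 4.1 Statement and Consequences

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $G$ be $D$-sparse, and let $H$ be a rule of radius $R$ and forest norm at most $\rho$. Each statement below holds with probability $1-O(1/L)$, uniformly in $H$ and the edge probabilities.*

*(i) If $D$ and $R$ are fixed, then for some $C=C(D,R,\epsilon)$,*
$$s_k(H(G))\le(1+\epsilon)\rho\qquad\text{for all }k\ge(\log n)^C.$$

*(ii) If $D$ and $R$ may depend on $n$, and $K=D^R\log n$, then for some $C=C(\epsilon)$,*
$$s_k(H(G))\le K^\epsilon\rho\qquad\text{for all }k\ge K^C.$$

A rule may have a large norm on forests that never occur in $G$. One can then set the rows with atypical neighborhoods to zero, which gives another local rule. Part (a) below uses this to remove the forest hypothesis.

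**Corollary 2.** *Fix $D,R,\epsilon$. Let $G$ be $D$-sparse and let $H$ have radius $R$. There are constants $C$ and $s$ such that the following hold w.h.p.*

*(a) Suppose the entries of $H$ are at most $n$ in absolute value. Let $\rho_{\rm loc}$ be the largest norm of a submatrix of $H(G)$ formed by the rows in one ball $B_s(u)$. Then $s_k(H(G))\le(1+\epsilon)(\rho_{\rm loc}+1/n)$ for $k\ge\log^Cn$.*

*(b) Suppose $H$ is always symmetric and has forest norm at most $1$. Let $\Sigma$ be the union of its spectra on forests. Then at most $\log^Cn$ eigenvalues of $H(G)$ are farther than $\epsilon$ from $\Sigma$.*

*(c) Suppose $H$ does not depend on $n$, is invariant under relabeling, and has finite supremum $\rho$ of its norms on finite trees. Suppose all edge probabilities are at least $1/(Dn)$. Then for some $c>0$,*
$$(1-\epsilon)\rho\le s_k(H(G))\le(1+\epsilon)\rho\qquad\text{for }\log^Cn\le k\le cn.$$

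The rest of this section proves Theorem 1. The remaining proofs are in the Appendix.

**Lemma 1.** *A $D$-sparse graph is tame with probability $1-n^{-\omega(1)}$. For $s\ge1$, the expected number of nodes $u$ for which $B_s(u)$ is not a tree is at most $D^{O(s)}$.*

*Proof.* For tameness we may assume $D^s\le n$. Join $j$ nodes of $B_s(u)$ to $u$ within a breadth-first tree. The union of these paths is built in $j$ rounds, each attaching a path with at most $s$ new edges to one of at most $1+js$ nodes. Hence
$$\mathbb E|B_s(u)|^j\le\Big((1+js)\sum_{i\le s}D^i\Big)^j.$$
Take $j=\lceil\log^2n\rceil$, and apply Markov's inequality and a union bound.

If $B_s(u)$ has a cycle, then $u$ starts a path on $j\le2s+1$ nodes whose last node has a further edge back to the path. The expected number of such configurations is at most $\sum_{j\le2s+1}jD^j$. ∎

The first part uses only that a given tree with $j$ edges appears with probability at most $(D/n)^j$. Under that hypothesis it also holds for any fixed $D>1$.

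### 4.2 A Self-Improving Bound for Polynomial Rules

Fix an even integer $r\ge2$ and an integer $J\ge1$. Put $M=LD^r$ and $a_*=(J+2)r$. In this subsection, implied constants depend only on $J$.

Let $\mathcal C(Q,a)$ be the class of maps $Y$ from tame forests to $n\times n$ matrices with three properties.

1. $\|Y(\mathcal F)\|\le1$.
2. Row $u$ is supported in $B_r(u)$ and determined by $B_a(u)$.
3. On the subforests of any tame forest, $Y$ is a polynomial of degree at most $Q$ in the edge indicators.

By Möbius inversion,
$$Y(\mathcal F)=\sum_{S\subseteq\mathcal F}\widehat Y(S),\qquad \widehat Y(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Y(S'),$$
where $S$ and $S'$ are edge sets. Property 3 says that $\widehat Y(S)=0$ for $|S|>Q$. By property 2, $\widehat Y(S)_{uv}=0$ unless $S$ contains a path from $u$ to $v$.

Call a node $u$ of $G$ *clean* if $B_{2a_*}(u)$ is a tree. We transfer $Y$ to $G$ as follows. If $G$ is tame and $u$ is clean, row $u$ of $Y[G]$ is row $u$ of $Y(B_{a_*}(u))$. Otherwise that row is zero.

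**Lemma 2.** *For $0\le j\le J$ there is a constant $\nu_j$ with the following property. For large $n$, every $D$-sparse $G$, every $Q\ge r+L$ and every $Y\in\mathcal C(Q,a_*-jr)$,*
$$\mathbb E\|Y[G]\|_{(k)}\le Q^{\nu_j}M^{2^{-j}}\qquad\text{for }k\ge M^{\nu_j}.$$

*Proof.* Each row and column of $Y[G]$ has at most $M$ nonzero entries, all at most $1$ in absolute value. This proves the case $j=0$.

Assume the claim for some $j<J$. Let $Y\in\mathcal C(Q,a)$ with $a=a_*-(j+1)r$. The *central edge* of a path of length $l\ge1$ from $u$ to $v$ is its $\lceil l/2\rceil$-th edge. Let $Y_e(\mathcal F)$ keep those entries of $Y(\mathcal F)$ whose path has central edge $e$, and set the others to zero. For a set $\Omega$ of *marked* node pairs and signs $\xi_e$, define
$$Z^\xi_\Omega(\mathcal F)=\sum_{e\in\mathcal F\cap\Omega}\xi_e\,Y_e\big((\mathcal F\setminus\Omega)+e\big).$$
We omit $\xi$ when all signs are $+1$.

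**Step 1: Decoupling.** Mark each pair independently with probability $q$. A coefficient $\widehat Y(S)_{uv}$ contributes to $Z_\Omega$ exactly when the central edge is the only marked edge of $S$. So for $u\ne v$,
$$\mathbb E_\Omega Z_\Omega(\mathcal F)_{uv}=\sum_{\emptyset\ne S\subseteq\mathcal F}q(1-q)^{|S|-1}\widehat Y(S)_{uv}.$$
Thus $\mathbb E_\Omega Z_\Omega[G]$ is a polynomial in $q$ of degree at most $Q$. Its derivative at $0$ is the off-diagonal part of $Y[G]$. Apply the Markov brothers' inequality in the norm $\mathbb E\|\cdot\|_{(k)}$, and then convexity. The diagonal has norm at most $1$, so
$$\mathbb E\|Y[G]\|_{(k)}\le1+2Q^2\max_\Omega\mathbb E\|Z_\Omega[G]\|_{(k)}.\tag{1}$$
From now on $\Omega$ is fixed.

**Step 2: The variance stays in the class.** We claim that on every tame forest,
$$\|Z_\Omega^\xi(\mathcal F)\|\le4Q^2(r+1)^2.\tag{2}$$
Keep all unmarked edges of $\mathcal F$, and keep each marked edge with probability $q$. The expectation of $Y$ on this subforest is $\sum_Sq^{|S\cap\Omega|}\widehat Y(S)$, and it has norm at most $1$. Its derivative at $0$,
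$$\Gamma=\sum_{S\subseteq\mathcal F:\ |S\cap\Omega|=1}\widehat Y(S),$$
therefore has norm at most $2Q^2$. If $(u,v)$ has central edge $e$, then $Z^\xi_\Omega(\mathcal F)_{uv}=\xi_e\mathbf 1[e\in\Omega]\,\Gamma_{uv}$.

Root each component and attach an auxiliary ray above its root, so that every node $u$ has an $i$-th ancestor $u^{(i)}$. Say that $(u,v)$ has *type* $(i,i')$ if its path climbs $i$ edges and then descends $i'$ edges. The indicator of this type is
$$\mathbf 1[u^{(i)}=v^{(i')}]-\mathbf 1[u^{(i-1)}=v^{(i'-1)}],$$
where the second term is omitted if $ii'=0$. Each term selects blocks with disjoint rows and disjoint columns, which does not increase the norm. Within one type, the central edge is a function of $u$ alone or of $v$ alone. So the factor $\xi_e\mathbf 1[e\in\Omega]$ only multiplies rows or columns by $0$ or $\pm1$. There are at most $(r+1)^2$ types, and (2) follows.

Now put
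$$V_1=\mathbb E_\xi Z^\xi_\Omega(Z^\xi_\Omega)^\top,\qquad V_2=\mathbb E_\xi(Z^\xi_\Omega)^\top Z^\xi_\Omega.$$
These are the sums of $Y_eY_e^\top$ and of $Y_e^\top Y_e$ over the marked edges. They have degree at most $2Q$, and norm at most $Q^9$ by (2). A nonzero entry of either summand joins two nodes on the same side of $e$, both within $r/2$ of the same endpoint. So the support radius is still $r$. Row $u$ is determined by $B_{a+r}(u)$. Hence
$$Q^{-9}V_1,\ Q^{-9}V_2\in\mathcal C(2Q,a_*-jr).\tag{3}$$

**Step 3: Concentration.** Let $G_0=G\setminus\Omega$. For $e\in\Omega$, let $\mathcal F_e$ be the subgraph of $G_0+e$ induced within distance $a_*$ of $e$. Put $X_e=Y_e(\mathcal F_e)$ if $\mathcal F_e$ is a tame tree, and $X_e=0$ otherwise. These matrices depend only on $G_0$. With $A_e=\mathbf 1[e\in G]$, set
$$Z^*=\sum_{e\in\Omega}A_eX_e,\qquad V_1^*=\sum_{e\in\Omega}A_eX_eX_e^\top,\qquad V_2^*=\sum_{e\in\Omega}A_eX_e^\top X_e.$$

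If $G$ is tame, these agree with $Z_\Omega[G]$, $V_1[G]$ and $V_2[G]$ in every clean row. Their absolute row and column sums are then at most $M^{O(1)}$, even if signs are inserted in the sums. For every $G$ these sums are at most $n^{O(1)}$, so non-tame graphs contribute $o(1)$ to each expectation below. By Lemma 1, each of the three differences has expected Frobenius norm at most $M^{O(1)}$.

Choose $k'=\lceil M^{\nu'}\rceil$ for a large constant $\nu'\ge\nu_j$. Then (3) and the induction hypothesis give
$$\mathbb E\|V_i^*\|_{(k')}\le1+Q^9(2Q)^{\nu_j}M^{2^{-j}}\qquad(i=1,2).\tag{4}$$

Entry $(u,v)$ of $X_e$ vanishes unless $e$ joins the radius-$r$ balls of $u$ and $v$ in $G_0$. For tame $G_0$, every entry of $\mathbb E[Z^*\mid G_0]$ is thus at most $M^2D/n$ in absolute value, and its Frobenius norm is at most $M^3$. Given $G_0$, the summands of $Z^*$ are independent. Symmetrization yields
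$$\mathbb E\|Z_\Omega[G]\|_{(k)}\le2\,\mathbb E\|\Xi\|_{(k)}+M^{O(1)}/\sqrt k,\qquad \Xi=\sum_{e\in\Omega}\xi_eA_eX_e.$$

Condition on $G$, and let $P_i$ project orthogonally away from the top $k'$ eigenvectors of $V_i^*$. The matrix Khintchine inequality gives
$$\mathbb E_\xi\|P_1\Xi P_2\|\le\big(2\log(2n)\,(\|V_1^*\|_{(k')}+\|V_2^*\|_{(k')})\big)^{1/2}.$$
The remainder $\Xi-P_1\Xi P_2$ has rank at most $2k'$, so it contributes at most $k'M^{O(1)}/k$ in expectation. Let $k$ be at least a sufficiently large constant power of $M$. Then (1), (4) and Jensen's inequality give
$$\mathbb E\|Y[G]\|_{(k)}\le Q^{O(1)}M^{2^{-j-1}}.$$
This completes the induction. ∎

### 4.3 The Proof of Theorem 1

We apply Lemma 2 to a high power of $HH^\top$. The degree of this power grows only linearly with the exponent, so the polynomial loss becomes negligible when we take roots.

Scale so that $\rho=1$. For an integer $p\ge1$, set
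$$Y=(HH^\top)^p,\qquad r=2pR,\qquad Q=2pLD^R\ge r+L.$$
On the subforests of a tame forest, each entry of $H$ depends on at most $LD^R$ edge indicators. So $Y$ has degree at most $Q$. Its rows are supported within distance $r$ and determined within distance $r+R\le2r$. Thus $Y\in\mathcal C(Q,2r)$, and Lemma 2 applies with $j=J$.

By Lemmas 1 and 2 and Markov's inequality, the following hold with probability $1-O(1/L)$:

- $G$ is tame;
- at most $M^{O(1)}$ nodes are not clean;
- $\|Y[G]\|_{(k)}\le LQ^{\nu_J}M^{2^{-J}}$ for $k\ge M^{\nu_J}$.

The matrices $Y[G]$ and $(H(G)H(G)^\top)^p$ then agree in all clean rows, so their difference has rank at most $M^{O(1)}$. Taking $2p$-th roots gives, for some $\nu=\nu(J)$,
$$s_k(H(G))\le(2pLD^R)^{\nu/p}\,D^{R/2^J}\qquad\text{for }k\ge(LD^{2pR})^\nu.$$

For (i), choose $J$ with $D^{R/2^J}\le1+\epsilon/3$, and then $p=\lceil C'\log\log n\rceil$ with $C'$ large. For (ii), choose $J$ with $2^{-J}\le\epsilon/2$, and then a large constant $p$. ∎

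## 5 Parameter Analysis of PSNE

### 5.1 Setup

**Model.** Fix $d>1$ and $\lambda\in(0,1)$. The labels $\sigma_u\in\{\pm1\}$ are independent and uniform. Given the labels, each edge $uv$ appears independently with probability $d(1+\lambda\sigma_u\sigma_v)/n$. The Kesten–Stigum threshold is $d\lambda^2=1$.

**Algorithm.** Fix the decay factor $\alpha\in(0,1)$ and the filter parameter $\mu>0$. Put $\beta=1-\alpha$ and $\alpha_{\rm sum}=\sum_{j=1}^T\alpha\beta^j$. With truncation order $T$ and budget $b$, PSNE runs as follows.

1. Each edge starts an independent $\mathrm{Poi}(b)$ number of samples. A sample draws a length $j\in[T]$ with probability $\alpha\beta^j/\alpha_{\rm sum}$, places the edge at a uniform position, and completes a $j$-step walk by random walks from both endpoints.
2. Let $N_{uv}$ count the samples with ends $\{u,v\}$. Set $\widetilde\Pi_{uv}=\alpha_{\rm sum}N_{uv}/(bd_u)$ for $u\ne v$, with $0/0=0$. The diagonal makes each row sum to $\alpha+\alpha_{\rm sum}$.
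3. Set $W_{uu}=1/(1+d_u)$. On edges set $W_{uh}=wp_{uh}/\sqrt{(1+d_u)(1+d_h)}$, and let $W$ vanish elsewhere. Here $wp_{uh}\in[0,1]$ is any function of the anonymous trajectories of the samples started at $uh$. This includes the longest-common-subsequence similarity of [1].
4. Form $F=\log\max\{1,n\mu W\widetilde\Pi\}$ entrywise. Return $U_k\sqrt{\Sigma_k}$ from its rank-$k$ SVD, discarding zero singular values.

This differs from [1] in two respects: the number of samples is Poisson, and the SVD is exact.

**Score.** We measure an embedding by $\mathrm{sc}_k=\|U_k^\top\sigma\|^2/n$, where $U_k$ is an orthonormal basis of its column space. This is the fraction of $\|\sigma\|^2$ explained by least-squares regression on the embedding.

### 5.2 The Critical Truncation Order

**Theorem 3.** *Let $b=(\log n)^\gamma$ and $T=\lceil\tau\log b\rceil$ for fixed $\gamma,\tau>0$. Put*
$$\tau_*=\Big(\mathbb E\log\frac{2+\mathrm{Poi}(d)}{1-\alpha}\Big)^{-1}.$$

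*(a) Suppose $\tau<\tau_*$ and $d\lambda^2>1$. For every sufficiently large $\gamma$ there are $c,C>0$ such that w.h.p. $\mathrm{sc}_k\ge c$ for all $k\ge\log^Cn$.*

*(b) Suppose $\tau>\tau_*$. There is $\lambda_1>d^{-1/2}$, depending only on $d,\alpha,\tau$, such that for every $\lambda<\lambda_1$ and every $\gamma$, we have $\mathrm{sc}_k\to0$ in probability for all $k\le n^{0.99}$.*

*(c) If $d\lambda^2<1$, every embedding of dimension $o(n)$ computed from $G$ has score tending to $0$ in probability.*

Part (c) is the standard second-moment argument [10, 27], included to show that (a) is optimal for this score.

**Remark.** Approximation bounds suggest making the truncation error $(1-\alpha)^T$ as small as the sampling scale $b^{-1/2}$. This requires $\tau\ge1/(2\log(1/\beta))$, which exceeds $\tau_*$ for every $\alpha\le1/2$. In this model, that choice provably loses optimality. The cause is that, for $\tau>\tau_*$, the degrees along a long path decide whether its ends are sampled, and degrees carry no label information. This agrees qualitatively with the dependence on $T$ observed in [1], although we make no claim about those datasets.

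## 6 Conclusion

On sparse random graphs with independent edges, a proximity rule of fixed radius has only polylogarithmically many singular values substantially above its forest norm. The version with growing radius lets us analyze all stages of PSNE together and locate its critical truncation order. We have not determined whether a bounded number of outliers suffices in Theorem 1(i), or what happens at $\tau=\tau_*$. Theorem 3(b) concerns the least-squares score and does not rule out other ways of reading the embedding.

## 7 Appendix

### 7.1 The Proof of Corollary 2

**(a)** Let $l$ be a large integer, $w=2Rl$ and $s=2(w+R)$. For a number $\rho$, obtain $H'$ from $H$ by zeroing row $u$ whenever the rows in $B_s(u)$ form a matrix of norm above $\rho$. This is a rule of radius $s+R$.

On a rooted forest, let $x$ be a top unit left singular vector of $H'$. Split the depths modulo $w$ into $l$ windows of length $2R$. Delete the nodes of a window that carries at most $1/l$ of $\|x\|^2$. Link two remaining nodes if their distance is at most $2R$.

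Each resulting class lies in one band of depths, below a single node at most $R$ levels above that band. Its diameter is thus at most $s$, and its rows of $H'$ form a matrix of norm at most $\rho$. Rows in different classes have disjoint supports. Hence $\|H'\|\le\rho+l^{-1/2}\|H'\|$.

Apply Theorem 1(i) to $H'$ for the $O(\log n)$ values of $\rho$ in a fine geometric grid covering $[1/n,n^2]$. For the least grid value above $\rho_{\rm loc}$ we have $H'(G)=H(G)$.

**(b)** Theorem 1(i) handles the eigenvalues outside $[-2,2]$. Take a finite $\epsilon/4$-net of this interval. For each net point $z$ at distance at least $3\epsilon/4$ from $\Sigma$, the rule $9I-(H-zI)^2$ has radius $2R$ and forest norm at most $9-9\epsilon^2/16$. Each eigenvalue of $H(G)$ within $\epsilon/4$ of $z$ gives this rule a singular value of at least $9-\epsilon^2/16$. Theorem 1(i) bounds their number.

**(c)** The upper bound is Theorem 1(i). For the lower bound, fix a finite tree on which $H$ has norm at least $(1-\epsilon)\rho$. The number of components of $G$ isomorphic to it has mean $\Theta(n)$. One edge changes this number by at most $2$, so its variance is $O(n)$ by the Efron–Stein inequality. Each such component gives a separate block of $H(G)$. ∎

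### 7.2 Reduction to a Tree

Put $H=\min\{2,F/\log n\}$ entrywise. W.h.p. all degrees and sample counts are polylogarithmic, so $H=F/\log n$. Attach the random bits of each sample to its starting pair. For fixed bits, $H$ is a rule of radius $3T$, supported on pairs at distance at most $T+1$.

Let $I_{uv}=\mathbf 1[N_{uv}\ge1]$ for $u\ne v$, and $I_{uu}=1$. For large $n$,
$$H_{uv}\le2\!\!\sum_{h:\,\mathrm{dist}(h,u)\le1}\!\!I_{hv},\qquad H_{uv}\ge\tfrac12I_{uv}\ \text{ if }\mathrm{dist}(u,v)\ge2\text{ and }d_u\le n^{1/5}.\tag{5}$$
Let $P$ be the random-walk matrix. Given the graph, the counts $N_{uv}$ for distinct unordered pairs are independent Poisson variables with means
$$x_{uv}=\frac{b\,d_u}{\alpha_{\rm sum}}\sum_{j=1}^T\alpha\beta^j(P^j)_{uv}.$$

Let $\mathcal G$ be the $\mathrm{Poi}(d)$ Galton–Watson tree with root $o$. The root label is uniform, and each child copies its parent's label with probability $(1+\lambda)/2$. Given the tree and the samples, $\mathbb E\sigma_u\sigma_v=\lambda^{\mathrm{dist}(u,v)}$.

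We use the Poisson (Mecke) formula in the following form. Fix a rooted shape with $j$ edges and distinguished leaves. The expected sum over its copies at $o$ equals $d^j$ times an expectation in which an independent copy of $\mathcal G$ hangs at every node of the shape.

**Lemma 3.** *Let $s=O(\log\log n)$. Let $g(u)$ be a function of the labeled ball $B_s(u)$ and the samples inside it. Suppose $g$ is invariant under renaming nodes and bounded by a fixed power of $|B_s(u)|$, up to a constant factor. Then w.h.p.*
$$\frac1n\sum_ug(u)=\mathbb E_{\mathcal G}\,g(o)+O(n^{-1/3}).$$

*Proof.* A given tree with $j$ edges appears in $G$ with probability exactly $(d/n)^j$. So the growth bound of Lemma 1 holds with $D=d$, and the same moment bound holds in $\mathcal G$. Balls of radius $s+1$ therefore have polylogarithmic size, except with probability $n^{-\omega(1)}$.

Explore two such balls, revealing the labels of discovered nodes only. At each step the undiscovered nodes behave independently. Each becomes a child with the same or the opposite label with probability $(1\pm n^{-1+o(1)})\,d(1\pm\lambda)/(2n)$, respectively. Poisson approximation couples the two balls with independent trees, with error $n^{-1+o(1)}$. The bias and the variance of the average are thus at most $n^{-1+o(1)}$. Apply Chebyshev's inequality. ∎

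### 7.3 Sampling Probabilities Along a Path

Put $t=\log b$. Consider a path $v_0,\dots,v_r$ in a tree, with $2\le r\le T$. Call the trees $\omega_1,\dots,\omega_{r-1}$ hanging at its interior nodes *letters*. Let $n_i$ be the root degree of $\omega_i$, and call $\omega_i$ *empty* if $n_i=0$. In probabilistic statements, the letters are independent copies of $\mathcal G$.

In the tree formed by the path and its letters, let $\theta$ be the hitting time of $v_r$ from $v_0$. Averaging over the walk only, define
$$w_r=\mathbb E[\beta^\theta;\ \theta\le T],\qquad \ell_r=-\log w_r.$$
Also put $g_i=\log((2+n_i)/\alpha)$. Constants in this subsection depend only on $d,\alpha,\tau$, unless indicated.

**Lemma 4.** *For all letters, the following hold.*

1. *$x_{v_0v_r}=\Theta(bw_r)$, whatever trees hang at $v_0$ and $v_r$.*
2. *Emptying a letter raises $\ell_r$ by at most $\log(1/\alpha)$. It lowers $\ell_r$ by at least $1$ if the letter is* heavy, *meaning $2+n_i\ge2e/\alpha$. Replacing an empty letter by $\omega_i$ raises $\ell_r$ by at most $g_i$.*
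3. *$1\le w_r\,\beta^{-r}\prod_{i=1}^{r-1}(2+n_i)\le\binom Tr$.*
4. *Fix $\kappa>0$. If $r\le(1-\kappa)T$ and $1\le j\le\kappa T$, then appending $j$ letters gives*
$$\ell_{r+j}\le\ell_r+C_\kappa j+\log T+\sum_{i=r}^{r+j-1}g_i.$$

*Proof.* Weight each walk by its probability times $\beta^{\rm length}$. The closed walks at a node have total weight at most $1/\alpha$. Deleting a closed subwalk preserves the length constraint.

For part 1, delete the maximal initial closed walk at $v_0$, and then everything after the first remaining visit to $v_r$. What is left avoids the trees at both ends, and its weight is proportional to $1/d_{v_0}$. Up to constant factors, both $x_{v_0v_r}/b$ and $w_r$ equal the total weight of such walks when $d_{v_0}=1$.

For part 2, delete the subwalk between the first and last visits to $v_i$. The remaining walk visits $v_i$ once. Hence $w_r$ lies between $w'/(2+n_i)$ and $w'/(\alpha(2+n_i))$, where $w'$ does not depend on $\omega_i$. All three claims follow.

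For part 3, write $\theta$ as the sum of the independent passage times $\theta_i$ from $v_i$ to $v_{i+1}$. For every $l$,
$$\mathbb P(\theta_i=l)\le\mathbb P(\theta_i=1)=1/d_{v_i}.\tag{6}$$
There are $\binom Tr$ sequences of $r$ positive integers with sum at most $T$.

For part 4, tilt the law of each $\theta_i$ by $\beta^{\theta_i}$. The times stay independent, and by (6) each equals $1$ with probability at least $\alpha$. Put $E=T-r$ and $m=\lfloor E/j\rfloor$. Split the $r$ passages into $m$ groups of size $O_\kappa(j)$.

If the total delay $\sum(\theta_i-1)$ is at most $E$, then the delay outside some group is at most $(1-1/m)E\le E-j$. For one fixed group, the latter event has at least $1/m$ times the probability of the former. Requiring no delay inside that group costs a factor $\alpha^{O_\kappa(j)}$. The walk then has time to take the $j$ new steps directly, with weight $\prod\beta/(2+n_i)$. ∎

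Define $f_r=\min\{1,bw_r\}$ for $r\ge2$, and $f_0=f_1=1$. Put
$$\pi_r=\mathbb Ef_r,\qquad\Lambda=\max_{2\le r\le T}d^r\pi_r.$$
Then $\pi_r\ge\mathbb P(\ell_r\le t)$, and $\Lambda\ge1$ for large $n$.

**Lemma 5.** *If $\tau>\tau_*$, there are $c_0,C>0$ such that for $2\le r\le T$ and $0\le y\le t$,*
$$d^r\,\mathbb P(\ell_r\le t-y)\le t^Ce^{-c_0y}\Lambda.$$

*Proof.* By Lemma 4(3),
$$\ell_r\ge\sum_{i<r}\log\frac{2+n_i}{\beta}-\log\binom Tr.$$
The summands are independent with mean $1/\tau_*$. Since $\tau>\tau_*$, Chernoff's bound gives small $\kappa,c_2>0$ such that
$$\mathbb P(\ell_r\le t)\le e^{-c_2t}\qquad\text{for }r>(1-\kappa)T.\tag{7}$$
The claim is immediate for $y=O(\log t)$. For larger $y$, put $j=\lfloor cy\rfloor$ with $c>0$ small, and let $A=\{\ell_r\le t-y\}$.

Suppose $r\le(1-\kappa)T$. Append $j$ independent letters. With probability at least $1/2$, their values $g_i$ sum to at most $2j\,\mathbb Eg_1$. Lemma 4(4) then gives $\pi_{r+j}\ge\mathbb P(A)/2$. So $d^r\mathbb P(A)\le2d^{-j}\Lambda$.

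Suppose $r>(1-\kappa)T$. Split the letters into $m=\lceil(r-1)/j\rceil$ groups of size at most $j$. Let $A_i$ be the event that $\ell_r\le t-y+j\log(1/\alpha)$ after group $i$ is emptied. This event contains $A$ and does not depend on group $i$. By the Loomis–Whitney inequality and (7), some $i$ satisfies
$$\mathbb P(A_i)\ge\mathbb P(A)^{1-1/m}\ge e^{c_2t/m}\,\mathbb P(A).$$
Refill the group with independent letters. Lemma 4(2) gives $\pi_r\ge\mathbb P(A_i)/2$. Since $t/m=\Theta(j)$, the claim follows. ∎

For $0\le s\le r\le T$, let $\phi_{r,s}$ be the conditional expectation of $f_r$ given the letters of index at most $r-s$.

**Lemma 6.** *If $\tau>\tau_*$, there are $c_1,C>0$ such that $d^r\,\mathbb E\phi_{r,s}^2\le t^Ce^{-c_1s}\Lambda$.*

*Proof.* Fix a small $\eta>0$. For bounded $s$ the claim follows from $\phi^2\le\phi$. So assume that the number $z=s-1$ of free letters is large. We have
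$$\mathbb E\phi_{r,s}^2\le2e^{-\eta^2z}\pi_r+\mathbb P\big(\phi_{r,s}\ge2e^{-\eta^2z}\big).\tag{8}$$

Fix values of the conditioned letters for which $\phi_{r,s}\ge2e^{-\eta^2z}$. Over the free letters, $\mathbb P(\ell_r\le t+\eta^2z)\ge e^{-\eta^2z}$. Let $p_{\rm h},p_{\rm e}>0$ be the probabilities that a letter is heavy and empty. Let $A_j$ be the event that

- $\ell_r\le t+\eta^2z-j$,
- at least $(p_{\rm h}-\eta)z-j$ free letters are heavy, and
- at most $(p_{\rm e}+\eta)z+j$ free letters are empty.

Hoeffding's inequality gives $\mathbb P(A_0)\ge e^{-\eta^2z}-2e^{-2\eta^2z}\ge\frac12e^{-\eta^2z}$.

Emptying a heavy free letter maps $A_j$ into $A_{j+1}$. So for each free index $i$,
$$\mathbb P(A_j,\ \omega_i\text{ heavy})/p_{\rm h}\le\mathbb P(A_{j+1},\ \omega_i\text{ empty})/p_{\rm e}.$$
Summing over $i$ shows that $\mathbb P(A_{j+1})\ge(1-O(\eta))\mathbb P(A_j)$ for $j<\lceil\eta z\rceil$. After $\lceil\eta z\rceil$ steps, the conditional probability of $\ell_r\le t-\eta z/2$ is at least $\frac12e^{-O(\eta^2z)}$.

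The last term of (8) is therefore at most $2e^{O(\eta^2z)}\,\mathbb P(\ell_r\le t-\eta z/2)$. Apply Lemma 5 with $y=\eta z/2$, which is at most $t$ for small $\eta$. For small $\eta$, the gain $c_0\eta z/2$ exceeds twice the loss $O(\eta^2z)$. ∎

### 7.4 The Proof of Theorem 3

**(a)** Obtain $H'$ from $H$ by zeroing row $u$ unless every $z\in B_{T+1}(u)$ has $|B_i(z)|\le Ld^i$ for all $i\le T+1$. This rule has radius $3T$, and w.h.p. $H'(G)=H(G)$.

On a forest, split $H'$ by the types $(i,i')$ of Section 4.2. Each part consists of blocks indexed by the top node of the path, with disjoint rows and disjoint columns. A nonzero block has at most $Ld^i$ rows and $Ld^{i'}$ columns. So the forest norm is at most $2(T+2)^2Ld^{(T+1)/2}$.

Since $d\lambda^2>1$, we can choose $\epsilon$ with $(2d)^{3\epsilon}\sqrt d<d\lambda$. Given the labels, $G$ is $2d$-sparse. Theorem 1(ii) shows that for large $\gamma$ and $k\ge\log^Cn$,
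$$s_k(H)\le(\log n)^6\big((2d)^{3\epsilon}\sqrt d\big)^T=o\big((d\lambda)^T\big).\tag{9}$$

By Lemma 4(3), $\ell_T/T\to1/\tau_*$ in probability. As $\tau<\tau_*$, we get $bw_T\to\infty$ in probability. Lemma 4(1) and (5) now give, on $\mathcal G$,
$$\mathbb E\sum_v\sigma_o\sigma_vH_{ov}=\mathbb E\sum_v\lambda^{\mathrm{dist}(o,v)}H_{ov}\ge\tfrac13(d\lambda)^T.$$
Splitting pairs of nodes by the depth $j$ of their last common ancestor gives
$$\mathbb E\Big(\sum_v\sigma_vH_{ov}\Big)^2\le4\sum_{j\le T+1}d^j\Big(\sum_{s\le T+1-j}(d\lambda)^s\Big)^2=O\big((d\lambda)^{2T}\big).$$
By Lemma 3, w.h.p. $\sigma^\top H\sigma\ge n(d\lambda)^T/4$ and $\|H\sigma\|=O(\sqrt n\,(d\lambda)^T)$. Finally,
$$\sigma^\top H\sigma\le\|U_k^\top\sigma\|\,\|H\sigma\|+n\,s_{k+1}(H).$$
Together with (9), this proves (a).

**(b)** We use the inequality $\|U_k^\top\sigma\|\le\|H^\top\sigma\|/s_k(H)$ and bound its two factors.

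*The numerator.* On $\mathcal G$, (5) gives
$$\mathbb E\Big(\sum_u\sigma_uH_{uo}\Big)^2\le\frac4{\lambda^2}\,\mathbb E\sum_{h,h'}(1+d_h)(1+d_{h'})\,\lambda^{\mathrm{dist}(h,h')}I_{ho}I_{h'o}.$$
The terms with $h=h'$ total $O(T\Lambda)$.

For $h\ne h'$, suppose the paths from $o$ share $j$ edges and then continue for $s$ and $s'$ edges. Given the tree, the two indicators are independent, with means $O(f_{j+s})$ and $O(f_{j+s'})$. By Lemma 4(2), at a constant cost we may empty the letter at the branching node in both paths. The two factors are then independent of $d_h$ and $d_{h'}$, and independent of each other given the shared letters. A letter is empty with probability $e^{-d}$. So this shape contributes at most a constant times
$$(d\lambda)^{s+s'}d^j\,\mathbb E[\phi_{j+s,s}\,\phi_{j+s',s'}]\le t^C\Lambda\big(\lambda\sqrt d\,e^{-c_1/2}\big)^{s+s'},$$
by Cauchy–Schwarz and Lemma 6.

Put $\lambda_1=\min\{1,e^{c_1/2}/\sqrt d\}$, which does not depend on $\gamma$. There are $O(T^3)$ shapes. For $\lambda<\lambda_1$, Lemma 3 gives w.h.p.
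$$\|H^\top\sigma\|^2\le n\,t^{O(1)}\Lambda.\tag{10}$$

*The denominator.* Let $\Delta=\lceil\sqrt{\log n}\rceil$. The root of $\mathcal G$ has degree $\Delta$ with probability $n^{-o(1)}$. Condition on this, and let $r$ attain $\Lambda$. By (5) and Lemma 4(1), the expected number of leaves $u$ at depth $r$ with $H_{uo}\ge1/2$ is at least $c\Delta\Lambda$.

This number is polylogarithmic outside an event of probability $n^{-\omega(1)}$, whose contribution to the mean is negligible. So, with unconditional probability $n^{-o(1)}$, column $o$ has squared norm at least $c\Delta\Lambda/8$.

By Lemma 3, w.h.p. $H(G)$ has $n^{1-o(1)}$ such columns. We can greedily choose $n^{1-o(1)}$ of them at mutual distance above $2T+2$. Their supports are disjoint, so $s_k(H)^2\ge c\Delta\Lambda/8$ for $k\le n^{0.99}$. With (10),
$$\mathrm{sc}_k\le\frac{(\log\log n)^{O(1)}}{\sqrt{\log n}}\to0.$$

**(c)** Condition on any randomness of the embedding. Let $\mathbb E_0$ denote expectation under $G(n,d/n)$, and let $\mathcal L_\sigma$ be the likelihood ratio of the block model with labels $\sigma$. For two labelings,
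$$\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}=\prod_{u<v}\Big(1+\frac{d\lambda^2}{n-d}\sigma_u\sigma_v\sigma'_u\sigma'_v\Big)\le\exp\frac{d\lambda^2\langle\sigma,\sigma'\rangle^2}{2(n-d)}.$$
Since $\|U_kU_k^\top\|_F\le\sqrt k$, Cauchy–Schwarz gives
$$\mathbb E\|U_k^\top\sigma\|^2=\mathbb E_0\big\langle U_kU_k^\top,\mathbb E_\sigma\mathcal L_\sigma\sigma\sigma^\top\big\rangle\le\sqrt k\,\Big(\mathbb E_{\sigma,\sigma'}\langle\sigma,\sigma'\rangle^2\,\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}\Big)^{1/2}.$$
For $d\lambda^2<1$, Hoeffding's inequality shows that the expression in parentheses is $O(n)$. Hence $\mathbb E\,\mathrm{sc}_k=O(\sqrt{k/n})$. ∎
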